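\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal lifetime of the linear macroscopic equations\\ for action potential in finite neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conte, Groppi and Tosin derived a stable linear system for the mean action potentials of coupled brain regions from binary interactions between neurons. We determine how long this system can describe $n$ neurons per region. The graph of the regions is fixed and strongly connected, and the initial states are independent, have finite fourth moments and are not all at rest. For the original interaction rule, the empirical means leave the macroscopic solution at time $(\theta+o(1))\log n$ in probability, where $\theta=\max_{1\le p\le2}(p-1)/\lambda(p)$ and $\lambda$ is an explicit growth exponent. This lifetime cannot be improved, to leading order, by any random rule with the same frequency, the same mean increment and a fourth-moment bound. With two or more regions, that mean increment is forced by the macroscopic system. The result holds at all frequencies below a graph-independent threshold, which always exceeds the original frequency. Above the threshold, the rescaled original rule follows the macroscopic solution uniformly in time.
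\end{abstract}

\noindent\textbf{\textit{Keywords ---}} Binary interactions; Neural networks; Law of large numbers; Logarithmic time scale.

\section{Introduction}
Large-scale models of brain activity assign a few averaged variables to each region and couple the regions through a graph. When the resulting equations converge to a synchronous state, one would like to conclude that the underlying populations of neurons do so too. This requires exchanging the limit of many neurons with the limit of long times. Kinetic theory, which links the averaged equations to individual interactions, allows one to ask whether the exchange is legitimate.

Such a link was proposed by Conte, Groppi and Tosin \cite{CGT}. From a linear rule for the interaction of two neurons they obtained a Boltzmann-type equation, and then a closed system for the regional means with a Laplacian coupling. They studied the stability of its synchronous equilibrium, and suggested other microscopic rules as a subject for further work. Heterogeneous regions and kinetic equilibria were then considered in \cite{BCG}. Neither paper treats a finite number of neurons.

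For general binary interactions, the known comparison between particles and kinetic equation has errors that grow exponentially in time \cite{GM}. Cortez and Fontbona \cite{CF} obtained polynomial or uniform bounds for scalar linear interactions, assuming that a spectral function of the rule is non-positive at the exponent $1$ or $2$. The same function governs tails and self-similar solutions of the kinetic equation \cite{MT,BL,BKM}. Its analogue for the rule of \cite{CGT} turns out to be positive on the whole interval $[1,2]$, for all values of the parameters. Sharp thresholds for the failure of the law of large numbers are known for sums of \emph{independent} random exponentials \cite{BBM}, and they suggest the form of our answer. We know of no such threshold for the present interacting system, nor of a bound valid for all rules with a prescribed macroscopic limit.

Here we take $n$ neurons in each node of a strongly connected graph, with independent initial states that have finite fourth moments and are not all at rest. We prove that the macroscopic system, although exponentially stable, describes the rule of \cite{CGT} for a time asymptotic to $\theta\log n$, and we identify $\theta$. The main point is a lower bound on the error that holds for \emph{every} random rule with the same frequency and mean increment, subject to a fourth-moment bound. The noise may depend on the states in any measurable way. Hence the derivation in \cite{CGT} cannot be made uniform in time by a better choice of rule in this class, and the linear rule is already optimal. We also find the exact frequency beyond which weaker and more frequent interactions, as in the quasi-invariant scaling \cite{T}, remove the obstruction.

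Section \ref{sec:model} introduces the three levels of description. Section \ref{sec:results} defines the growth exponents and states the results. The bound for arbitrary rules is proved in Section \ref{sec:lower}, and its attainment by the linear rule in Section \ref{sec:upper}. Section \ref{sec:examples} evaluates the lifetime in two cases, and Section \ref{sec:discussion} comments on the scope of the results.

\section{Model set up}\label{sec:model}
There are $N\ge1$ regions, with adjacency matrix $B$ satisfying $B_{ij}\ge0$ and $B_{ii}=1$. We put $B_i=\sum_jB_{ij}$. The graph may be directed and weighted, and is always assumed strongly connected. As in the macroscopic system of \cite{CGT}, all neurons of a region have the same connectivity.

\subsection{Kinetic and macroscopic descriptions}
The state $x=(v,w)\in\R^2$ of a neuron consists of its membrane potential and its recovery variable, both measured from the equilibrium of \cite{CGT}. We call $x=0$ the rest state. In these coordinates, the increment prescribed in \cite{CGT} for a neuron in state $x$ with a partner in state $y$ is
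\[
L(x,y)=Ax+H(y-x),\qquad
A=\begin{pmatrix}-\gamma&-1\\1&-a\end{pmatrix},\quad
H=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad a,\gamma>0.
\]
The macroscopic system for the regional means $X_i=(V_i,W_i)$ is
\begin{equation}\label{macro}
\dot X_i=\sum_jB_{ij}L(X_i,X_j),\qquad\text{in short}\quad \dot X=\cA X.
\end{equation}

By a \emph{rule} we mean a Markov kernel giving the law of the new state $x'$ in terms of $(x,y)$. With interaction frequency $\nu>0$, the kinetic equation for the distributions $f_i$ is
\begin{equation}\label{kinetic}
\frac{d}{dt}\int\phi\,df_i=\nu\sum_jB_{ij}\iint\big[\E\phi(x')-\phi(x)\big]f_i(dx)f_j(dy).
\end{equation}
Set $M=I+(A-H)/\nu$ and $J=H/\nu$. We call a rule \emph{admissible} at frequency $\nu$ if, for some $C$ and all $x,y$,
\begin{equation}\label{admissible}
\E x'=x+\nu^{-1}L(x,y)=Mx+Jy,\qquad \E|x'|^4\le C(1+|x|+|y|)^4.
\end{equation}
The \emph{linear rule} is $x'=Mx+Jy$. The model of \cite{CGT} is the linear rule with $\nu=1$.

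The first condition in \eqref{admissible} turns \eqref{kinetic}, with $\phi(x)=x$, into \eqref{macro}. If $N\ge2$, it is also necessary for this to happen for all data. Indeed, put $\ell(x,y)=\nu\E(x'-x)-L(x,y)$, and let $f_i$ be concentrated at $x$ and all the other $f_j$ at $y$. Then $\ell(x,x)+(B_i-1)\ell(x,y)=0$. The choice $y=x$ gives $\ell(x,x)=0$, and $B_i>1$ then gives $\ell=0$.

\subsection{Finite populations}
Each region contains $n\ge2$ neurons. Neuron $k$ has state $x_k(t)$ and belongs to region $i(k)$. For each ordered pair $(k,l)$, including $k=l$, neuron $k$ is updated by the rule with partner $l$ at the rings of a Poisson clock of rate $\nu B_{i(k)i(l)}/n$. We treat both standard versions of this process.
\begin{itemize}
\item In the \emph{one-sided} (Nanbu) version, all clocks are independent.
\item In the \emph{two-sided} (Bird) version, defined for symmetric $B$, the pairs $(k,l)$ and $(l,k)$ share one clock. If $k\ne l$, both neurons are updated, by any kernel whose two marginals are given by the rule.
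\end{itemize}

\begin{assum}\label{data}
The initial states are independent, with law $f_i^0$ in region $i$. The laws $f_i^0$ do not depend on $n$, have finite fourth moments, and are not all concentrated at the rest state.
\end{assum}

Let $\mu_i(t)$ be the empirical probability measure of region $i$ and $\bar X_i(t)$ its mean. Let $X$ solve \eqref{macro} with $X_i(0)=\int x\,df_i^0$. The error, and the \emph{lifetime} of the macroscopic description at tolerance $\delta>0$, are
\[
D(t)=\bar X(t)-X(t),\qquad \tau_n(\delta)=\inf\{t\ge0:|D(t)|>\delta\}.
\]
For a family of functions $\phi=(\phi_1,\dots,\phi_N)$ we write $\langle\phi\rangle=\sum_i\int\phi_i\,d\mu_i$, and we put $Z_p=n^{-1}\sum_k|x_k|^p$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $t$. The symbol $\asymp$ denotes two-sided bounds with such constants. ``With high probability'' means with probability tending to one as $n\to\infty$.

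\section{Microscopic rules and lifetime of the macroscopic system}\label{sec:results}
\subsection{Stability and growth exponents}
We first record that \eqref{macro} is stable on every strongly connected graph. The weighted energy below is classical, and does not need a decomposition into normal modes. Choose $\pi_i>0$ with $\sum_i\pi_iB_{ij}=\pi_jB_j$. Then
\[
\frac d{dt}\sum_i\pi_i|X_i|^2=-2\sum_i\pi_iB_i(\gamma V_i^2+aW_i^2)-\sum_{i,j}\pi_iB_{ij}(V_i-V_j)^2,
\]
so that, for some $\omega>0$,
\begin{equation}\label{stable}
\|e^{t\cA}\|\le Ce^{-\omega t},\qquad t\ge0.
\end{equation}

The dispersion of the neurons is governed by other quantities. With $e_1=(1,0)^T$, let
\[
m_q=\nu^{-1}e_1^TM^qe_1\quad(q\ge0),\qquad \Sigma(\nu)=\sum_{q\ge0}m_q^2\in(0,\infty].
\]
Under the linear rule, $m_q$ is the weight that the potential of a partner retains in a neuron after $q$ further interactions.

\begin{lemma}\label{lem:nu}
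There is $\nu_c\in(6/5,\infty)$, depending only on $a$ and $\gamma$, such that $\Sigma(\nu)>1$ for $\nu<\nu_c$ and $\Sigma(\nu)<1$ for $\nu>\nu_c$.
\end{lemma}
\begin{proof}
Let $\nu'>\nu$ and $\varepsilon=\nu/\nu'$. At frequency $\nu'$ the matrix $M$ becomes $(1-\varepsilon)I+\varepsilon M$, so the weights become
\[
m_q'=\varepsilon\sum_{j\le q}\binom qj\varepsilon^j(1-\varepsilon)^{q-j}m_j.
\]
Jensen's inequality and $\sum_{q\ge j}\binom qj\varepsilon^j(1-\varepsilon)^{q-j}=1/\varepsilon$ give $\Sigma(\nu')\le\varepsilon\Sigma(\nu)$. The eigenvalues of $A-H$ have negative real parts, so $\Sigma$ is finite for large $\nu$, and therefore tends to zero. Thus $\nu_c=\sup\{\nu:\Sigma(\nu)>1\}$ is finite and separates the two cases. Finally, the first three terms give
\[
\Sigma(\nu)\ge\nu^{-2}\big[1+M_{11}^2+(M_{11}^2-\nu^{-2})^2\big]\ge\nu^{-2}\big(\tfrac34+\nu^{-2}\big),
\]
and the last expression equals $1300/1296$ at $\nu=6/5$.
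\end{proof}

Let $\varrho$ be the spectral radius of $M$. For $p>0$ and $\lambda>\lambda_0(p):=\max_i\nu B_i(\varrho^p-1)$, define
\begin{equation}\label{Xi}
d_i=\frac{\nu B_i}{\nu B_i+\lambda},\qquad \chi_i=\sum_{q\ge0}|m_q|^pd_i^{\,q+1},\qquad \Xi_{ij}(p,\lambda)=\chi_i\frac{B_{ij}}{B_i}.
\end{equation}
We also introduce the linear operator
\[
(\cK\phi)_i(x)=\nu B_i\big[\phi_i(Mx)-\phi_i(x)\big]+\nu\sum_jB_{ji}\phi_j(Jx).
\]

\begin{lemma}\label{lem:lambda}
For each $p>0$ there is a unique $\lambda(p)>\lambda_0(p)$ at which $\Xi$ has spectral radius one. The function $\lambda$ is $C^1$, and $\lambda(p)$ has the sign of $\sum_q|m_q|^p-1$. Moreover, there are functions $\Phi_i(x)\asymp|x|^p$ with $\cK\Phi=\lambda(p)\Phi$. They are $p$-th powers of norms if $p\ge1$, and quadratic forms if $p=2$.
\end{lemma}
\begin{proof}
The series $\chi_i$ and their first derivatives in $(p,\lambda)$ converge locally uniformly. The Perron root of the irreducible matrix $\Xi$ is therefore $C^1$. It has negative derivative in $\lambda$ and tends to zero as $\lambda\to\infty$.

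For $|z|>\varrho$ we have
\[
\sum_qm_qz^{-q-1}=\frac{z-M_{22}}{\nu\det(zI-M)}.
\]
The determinant equals $\nu^{-2}$ at $z=M_{22}$, so every eigenvalue of $M$ is a pole. If $\varrho>0$, it follows that $m_q/\varrho^q$ does not tend to zero, and hence some $\chi_i$ tends to infinity as $\lambda\downarrow\lambda_0(p)$. If $\varrho=0$, the same follows from $m_0\ne0$. The Perron root is at least $\chi_i/B_i$. This proves existence and uniqueness, and the implicit function theorem gives the regularity.

If $\varrho<1$, the Perron root at $\lambda=0$ is $\sum_q|m_q|^p$. If $\varrho\ge1$, this sum is infinite and $\lambda(p)>\lambda_0(p)\ge0$. This proves the assertion on the sign.

At $\lambda=\lambda(p)$, let $(B_iu_i)_i$ be a positive left Perron vector of $\Xi$, so that $\sum_jB_{ji}u_j\chi_j=B_iu_i$. Put
\[
\Phi_i(x)=u_i\sum_{q\ge0}d_i^{\,q+1}|e_1^TM^qx|^p.
\]
The rows $e_1^T$ and $e_1^TM$ are independent, so $\Phi_i\asymp|x|^p$. For $x=(v,w)$,
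\[
\nu B_i[\Phi_i(Mx)-\Phi_i(x)]=\lambda(p)\Phi_i(x)-\nu B_iu_i|v|^p,\qquad \Phi_j(Jx)=u_j\chi_j|v|^p.
\]
These identities give $\cK\Phi=\lambda(p)\Phi$.
\end{proof}

\subsection{Main results}
If $\nu<\nu_c$, then $\sum_q|m_q|^p\ge\Sigma(\nu)^{p/2}>1$ for $p\le2$. Hence $\lambda>0$ on $[1,2]$, and we can define
\begin{equation}\label{theta}
\theta=\max_{1\le p\le2}\frac{p-1}{\lambda(p)}\in(0,\infty).
\end{equation}
Both theorems hold for all $a,\gamma>0$, every strongly connected graph and both versions of the process, under Assumption \ref{data}.

\begin{theorem}\label{thm:main}
Let $0<\nu<\nu_c$, which includes $\nu=1$, and let $\delta>0$.
\begin{enumerate}
\item[(i)] For every admissible rule and every $\theta'>\theta$,
\[
\Prob\big(\tau_n(\delta)\le\theta'\log n\big)\longrightarrow1\qquad(n\to\infty).
\]
\item[(ii)] For the linear rule, $\tau_n(\delta)/\log n\to\theta$ in probability.
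\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:fast}
Let $\nu>\nu_c$. For the linear rule and all sufficiently large $n$,
\[
\E\sup_{t\ge0}|D(t)|^2\le\frac Cn,\qquad \E Z_2(t)\le Ce^{-ct}\quad(t\ge0).
\]
\end{theorem}

The tolerance in Theorem \ref{thm:main} may be arbitrarily large. Thus the empirical means leave every bounded set, while $X(t)\to0$. In particular, for $\nu<\nu_c$, no admissible rule preserves a bounded set containing a point other than the rest state: start all neurons at that point. So the unit square used as state space in \cite{CGT} has to be enlarged, whichever admissible rule is chosen.

\subsection{Preliminary estimates}
Let $\cG$ be the generator of the finite system. In both versions, $\cG\langle\phi\rangle$ is obtained by inserting $\phi_i$ and the empirical measures in the right-hand side of \eqref{kinetic}, and summing over $i$. If the $\phi_i$ are convex, Jensen's inequality gives
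\begin{equation}\label{jensen}
\cG\langle\phi\rangle\ge\langle\cK\phi\rangle+R(\phi),
\end{equation}
with equality for the linear rule, where
\[
R(\phi)=\nu\sum_{i,j}B_{ij}\iint\big[\phi_i(Mx+Jy)-\phi_i(Mx)-\phi_i(Jy)\big]\mu_i(dx)\mu_j(dy).
\]
By \eqref{admissible}, there is $C_0>0$ such that
\begin{equation}\label{four}
\cG Z_4\le C_0(1+Z_4),\qquad\text{so }e^{-C_0t}(1+Z_4(t))\text{ is a supermartingale.}
\end{equation}
Also $D(t)=D(0)+\int_0^t\cA D\,ds+\cN(t)$, where $\cN$ is a martingale with the same jumps as $\bar X$. For $1\le p\le4$ and any bounded stopping time $S$,
\begin{equation}\label{jumps}
\E\sum_{t\le S}|\Delta\cN(t)|^p\le Cn^{1-p}\,\E\int_0^S(1+Z_p)\,dt.
\end{equation}
Variation of constants gives
\[
D(t)=e^{t\cA}D(0)+\cN(t)+\int_0^t\cA e^{(t-s)\cA}\cN(s)\,ds.
\]
Use \eqref{stable}, the Burkholder--Davis--Gundy inequality and the subadditivity of $s^{p/2}$. For $1<p\le2$ we obtain
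\begin{equation}\label{error}
\E\sup_{s\le t}|D(s)|^p\le C\,\E|D(0)|^p+Cn^{1-p}\int_0^t(1+\E Z_p)\,ds,\qquad \E|D(0)|^p\le Cn^{-p/2}.
\end{equation}
For the linear rule, the summand $1$ can be omitted in \eqref{jumps} and \eqref{error}. For every admissible rule, \eqref{four} and \eqref{error} show that $D\to0$ in probability, uniformly on bounded time intervals.

\section{Breakdown for an arbitrary rule}\label{sec:lower}
In this section $\nu<\nu_c$ and the rule is admissible. Growth of $\E Z_2$ would not suffice for our purpose, since it could be due to rare events. We use instead a convex observable comparable to
\[
h(s)=\min(s,s^2),\qquad s\ge0,
\]
on an exponentially growing scale. Convexity controls the noise of the rule, and linear growth limits the influence of a single neuron. Note that
\begin{equation}\label{h}
h(s)h(s')\le h(ss')\le(1+s^2)h(s').
\end{equation}

\subsection{A convex subsolution}
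Subsolutions in a moving frame are familiar from front propagation \cite{AW}. The first half of the next proof is the exponential tilting argument of large deviation theory \cite{DZ}.

\begin{lemma}\label{lem:psi}
Let $0<\sigma<1/\theta$. There are $\beta\in(0,\sigma)$ and convex $C^4$ functions $\psi_i(x)\asymp h(|x|)$, with bounded derivatives of orders one to four, such that
\begin{equation}\label{sub}
\cK\psi-\sigma\,x\cdot\nabla\psi\ge-\beta\psi.
\end{equation}
Moreover, for all $r>0$, with $U=\langle\psi(\cdot/r)\rangle$ and $C$ independent of $r$,
\begin{equation}\label{remainder}
|R(\psi(\cdot/r))|\le C\Big(U^2+\sqrt U\,\frac{|\bar X|}r+\frac{|\bar X|^2}{r^2}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Put $g(p)=\lambda(p)-p\sigma$. By \eqref{theta}, $g>-\sigma$ on $[1,2]$. Let $p$ minimize $g$ on this interval. Choose $\beta\in(0,\sigma)$ and $\varepsilon>0$ with $g(p)-\varepsilon>-\beta$.

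The operator $\cK+\nu\max_iB_i$ preserves positivity. Expanding its exponential gives
\[
(e^{t\cK}\phi)_i(x)=\sum_{j,P}c_{ij}(t,P)\,\phi_j(Px),\qquad c_{ij}(t,P)\ge0,
\]
where $P$ runs over the finite words in $M$ and $J$. For each $p'\ge0$, the sum $\sum c_{ij}(t,P)\|P\|^{p'}$ converges locally uniformly in $t$. The empty word has $c_{ii}(t,I)\ge e^{-Ct}$.

Fix $i$ and $x\ne0$, and set $s_P=e^{-\sigma T}|Px|/|x|$. Comparison with the eigenfunctions of Lemma \ref{lem:lambda} gives, for each fixed $p'>0$,
\begin{equation}\label{moments}
\sum_{j,P}c_{ij}(T,P)\,s_P^{p'}\asymp e^{g(p')T},\qquad\text{uniformly in }T\ge0,\ i,\ x.
\end{equation}
For $K\ge1$ and $0<\eta<1$, checking the ranges $s<1/K$, $1/K\le s\le K$ and $s>K$ separately, we have
\[
s^p\le Kh(s)+K^{-\eta}\big(\one_{p>1}\,s^{p+\eta}+\one_{p<2}\,s^{p-\eta}\big).
\]
By minimality, $g'(p)\le0$ if $p>1$, and $g'(p)\ge0$ if $p<2$. So we can fix $\eta$ such that $g(p\pm\eta)\le g(p)+\varepsilon\eta/2$ for the terms that are present. Take $K=e^{\varepsilon T}$ and sum with the weights $c_{ij}(T,P)$. By \eqref{moments}, the last two terms contribute $o(e^{g(p)T})$. Therefore, for large $T$,
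\[
\sum_{j,P}c_{ij}(T,P)\,h(s_P)\ge c\,e^{(g(p)-\varepsilon)T}.
\]

Let $\psi_i^0(x)=\sqrt{1+|x|^2}-1\asymp h(|x|)$ and $(S_t\phi)(x)=(e^{t\cK}\phi)(e^{-\sigma t}x)$. By the last bound and \eqref{h}, we can fix $T>0$ with $S_T\psi^0\ge e^{-\beta T}\psi^0$. Define
\[
\psi=\int_0^Te^{\beta t}S_t\psi^0\,dt.
\]
Since $\cK$ commutes with dilations,
\[
(\cK-\sigma x\cdot\nabla+\beta)\psi=e^{\beta T}S_T\psi^0-\psi^0\ge0.
\]
Convexity, the derivative bounds and $\psi_i\asymp h(|x|)$ follow from the expansion of $e^{t\cK}$ and \eqref{h}.

To prove \eqref{remainder}, let $\Psi=\nabla^2\psi_i$. We have $\psi_i(0)=0$, $\nabla\psi_i(0)=0$ and
\[
\psi_i(\xi+\zeta)-\psi_i(\xi)-\psi_i(\zeta)=\int_0^1\!\!\int_0^1\xi^T\Psi(s\xi+s'\zeta)\zeta\,ds\,ds'.
\]
The derivative bounds give
\[
\|\Psi(\xi+\zeta)-\Psi(\xi)-\Psi(\zeta)+\Psi(0)\|\le C\min(1,|\xi|)\min(1,|\zeta|).
\]
Hence the double integral equals
\[
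\nabla\psi_i(\xi)\cdot\zeta+\xi\cdot\nabla\psi_i(\zeta)-\xi^T\Psi(0)\zeta+O\big(h(|\xi|)h(|\zeta|)\big).
\]
Put $\xi=Mx/r$ and $\zeta=Jy/r$, and integrate against $\mu_i(dx)\mu_j(dy)$. Each linear factor contributes $O(|\bar X|/r)$. Each gradient contributes $O(\sqrt U)$, because $|\nabla\psi_i(\xi)|\le C\sqrt{h(|\xi|)}$. The last term contributes $O(U^2)$.
\end{proof}

\subsection{Initial dispersion and bounds before the breakdown}
\begin{lemma}\label{lem:start}
For every $K$ there is $t_0$, independent of $n$, such that $Z_2(t_0)\ge K$ with high probability.
\end{lemma}
\begin{proof}
Let $\Phi$ be the quadratic eigenfunction of Lemma \ref{lem:lambda}, and put $\mathcal E(t)=\sum_i\int\Phi_i(x-X_i(t))\,\mu_i(dx)$. When a neuron of region $i$ has a partner in region $j$,
\[
\E x'-X_i=M(x-X_i)+J(y-X_j)+\nu^{-1}L(X_i,X_j).
\]
Apply Jensen's inequality and expand the square. After integration, every cross term contains a factor $D$, and so does $\partial_t\mathcal E$. Since $B_{ii}=1$, $L(X_i,X_i)=AX_i$ and $A$ is invertible,
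\[
(\partial_t+\cG)\mathcal E\ge\lambda(2)\mathcal E+c|X|^2-C(|D|+|D|^2).
\]
On a bounded interval the martingale part of $\mathcal E$ has variance $O(1/n)$, by \eqref{four}. For fixed $t_0\ge1$, we therefore have
\[
e^{-\lambda(2)t_0}\mathcal E(t_0)\ge\sum_i\int\Phi_i(x-X_i(0))\,df_i^0+c\int_0^1e^{-\lambda(2)t}|X(t)|^2dt-o(1),
\]
where $o(1)$ tends to zero in probability. The deterministic part of the right-hand side is positive by Assumption \ref{data}. The claim follows from $\lambda(2)>0$ and $\mathcal E\le C(1+Z_2)$.
\end{proof}

Fix $\delta>0$ and $\theta'>\theta$, and write $\tau=\tau_n(\delta)$ and $T_n=\theta'\log n$. Constants may now depend on $\delta$ and $\theta'$. By \eqref{stable}, $|\bar X(t)|\le C$ for $t<\tau$.

\begin{lemma}\label{lem:before}
For all $\eta,\kappa>0$, the following quantities tend to zero in probability:
\[
\text{\rm(a)}\quad n^{-1-3\eta}\int_0^{\tau\wedge T_n}Z_2\,dt,\qquad\qquad
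\text{\rm(b)}\quad\sup_{t\le\tau\wedge T_n}\frac{\max_k|x_k(t)|}{n\,e^{\kappa t}}.
\]
\end{lemma}
\begin{proof}
Let $S$ be the minimum of $\tau$, $T_n$ and the first time at which $\max_k|x_k|>n^{1+\eta}$. Put
\[
Q=n^{-1}\,\E\int_0^S(1+Z_2)\,dt<\infty.
\]

\emph{Step 1: a bound on $Q$.} An interaction within region $i$ changes $n\bar X_i$ on average by $L(x,y)/\nu$ if one neuron is updated, and by $A(x+y)/\nu$ if two are. Since $A$ and $A-H$ are invertible,
\[
\iint|L(x,y)|^2\mu_i(dx)\mu_i(dy)\ge\int|(A-H)(x-\bar X_i)|^2d\mu_i+|A\bar X_i|^2\ge c\int|x|^2d\mu_i.
\]
Likewise $\iint|A(x+y)|^2\mu_i(dx)\mu_i(dy)\ge c\int|x|^2d\mu_i$. In both versions, the quadratic variation of $\cN$ thus gives
\[
\E|\cN(S)|^2\ge c\,(Q-T_n/n).
\]
On the other hand, $|D|\le\delta$ before $S$, so $|\cN(t)|\le C(1+T_n)$ for $t<S$. Also $Z_4\le n^{2+2\eta}Z_2$ before $S$, so \eqref{jumps} gives $\E|\Delta\cN(S)|^4\le Cn^{2\eta}Q$. Consequently $Q\le C(1+T_n)^2+Cn^\eta\sqrt Q$, whence
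\begin{equation}\label{Q}
Q\le Cn^{2\eta}.
\end{equation}

\emph{Step 2: the time spent with a very large state.} Let $\mathcal B$ be the set of configurations with $\max_k|x_k|>K_0n$, where $K_0$ is a large constant. Suppose that $t<\tau$ and the configuration is in $\mathcal B$. Let $k$, in region $i$, attain the maximum. At rate $\nu$ this neuron is updated with a uniformly chosen partner of its own region. The resulting increment $\Gamma$ of $n\bar X_i$ satisfies $\E|\Gamma|^2\le C|x_k|^2$. In the two versions respectively,
\[
\nu\E\Gamma=(A-H)x_k+H\bar X_i,\qquad \nu\E\Gamma=(1-1/n)Ax_k+A\bar X_i.
\]
So $\E|\Gamma|\ge c|x_k|$, and the Paley--Zygmund inequality gives $\Prob(|\Gamma|\ge c|x_k|)\ge c$, with $c$ independent of the large constant $K_0$. Take $K_0$ with $cK_0>2\delta$. Such a jump forces $|D|>\delta$, so at most one occurs in $[0,\tau]$. Therefore $\E\int_0^\tau\one_{\mathcal B}\,dt\le C$.

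\emph{Step 3: removal of the cutoff.} Let $F=\log(1+n^{-3-2\eta}Z_4)$. By concavity and \eqref{four},
\[
\cG F\le C_0\frac{1+Z_4}{n^{3+2\eta}+Z_4}\le C\one_{\mathcal B}+Cn^{-1-2\eta}(1+Z_2).
\]
Steps 1 and 2 give $\E F(S)\le C$. If $\max_k|x_k(S)|>n^{1+\eta}$, then $F(S)\ge2\eta\log n$. Hence, with high probability, $S=\tau\wedge T_n$ and
\begin{equation}\label{max}
\max_k|x_k(t)|\le n^{1+\eta}\qquad(t\le\tau\wedge T_n).
\end{equation}
Now (a) follows from \eqref{Q} and Markov's inequality.

For (b), put $t_1=(\log n)/(2C_0)$. By \eqref{four}, with high probability $Z_4\le n$ on $[0,t_1]$, and so $\max_k|x_k|\le\sqrt n$ there. For $t\ge t_1$, use \eqref{max} with $\eta<\kappa/(2C_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}
Choose $\sigma\in(1/\theta',1/\theta)$. Take $\psi$ and $\beta$ from Lemma \ref{lem:psi}, and put $\kappa=(\sigma-\beta)/3$. For $t\ge t_0$, set
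\[
r(t)=r_0e^{\sigma(t-t_0)},\qquad U(t)=\langle\psi(\cdot/r(t))\rangle,\qquad \mathcal U=(\partial_t+\cG)U.
\]
The numbers $t_0$ and $r_0\ge1$ will be chosen in Step 3. The constants in Steps 1 and 2 do not depend on them.

\medskip\noindent\emph{Step 1: drift and jumps of $U$.} By \eqref{jensen}, \eqref{sub} and \eqref{remainder}, there are $U_*>0$ and $K\ge1$ such that
\begin{equation}\label{drift}
\mathcal U\ge-(\beta+\kappa)U\qquad\text{whenever }t<\tau\text{ and }Kr^{-2}\le U\le U_*.
\end{equation}
Let $z=\Delta U/U$ be the relative change of $U$ in an interaction. Denote by $\mathcal J$ the sum over all clocks, weighted by their rates, of the expectation over the outcome. Thus $\mathcal J[z]=\cG U/U$.

Put $h_k=h(|x_k|/r)$, so that $\sum_kh_k\le CnU$. By \eqref{admissible} and \eqref{h}, an interaction of $k$ and $l$ satisfies
\[
(\E z^2)^{1/2}\le C\,\frac{r^{-2}+h_k+h_l}{nU}.
\]
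If $U\ge r^{-2}$, each of these bounds is at most $C$, and their sum over $(k,l)$ is at most $Cn$. Since also $|x\cdot\nabla\psi_i|\le C\psi_i$, we obtain
\begin{equation}\label{z}
\mathcal J\big[|z|+z^2\big]\le C_1,\qquad |\mathcal U|\le CU\qquad\text{whenever }U\ge r^{-2}.
\end{equation}

\medskip\noindent\emph{Step 2: a barrier.} Fix $\alpha\in(0,1/2]$ with $5\alpha C_1\le\kappa$, and define
\[
b(t)=Kr_0^{-2}e^{-(\beta+2\kappa)(t-t_0)}.
\]
Then
\begin{equation}\label{rb}
r^2b=Ke^{(\sigma+\kappa)(t-t_0)}\ge K,\qquad rb=Kr_0^{-1}e^{\kappa(t-t_0)}.
\end{equation}
Work on $\{\tau>t_0\}$. Let $\hat\tau$ be the minimum of $\tau$ and the first time $t>t_0$ with $|\Delta U(t)|>\alpha b(t)$. Let $\tau_b=\inf\{t\ge t_0:U(t)<b(t)\}$. Define $Y=(b/U)^\alpha$ before $\hat\tau$, and $Y=0$ from $\hat\tau$ on.

Consider an interaction from a state reached before $\tau_b\wedge\hat\tau$. If it does not trigger $\hat\tau$, then $|z|\le\alpha$, and Taylor's formula bounds the relative change of $Y$ by
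\[
(1+z)^{-\alpha}-1\le-\alpha z+5\alpha z^2\le-\alpha z+5\alpha^2|z|.
\]
If it does, the relative change is $-1\le-\alpha z+\alpha^2z^2$. Reaching $\tau$ between interactions can only decrease $Y$. Hence the drift of $Y$ before $\tau_b\wedge\hat\tau$ is at most
\[
\alpha Y\big[-(\beta+2\kappa)-\mathcal U/U+5\alpha C_1\big].
\]
If $U\le U_*$, this is non-positive by \eqref{drift}. If $U>U_*$, it is at most $Cb^\alpha$ by \eqref{z}. On $\{\tau_b<\hat\tau\}$ we have $Y(\tau_b)\ge1$. Optional stopping, conditionally on the history $\mathcal F_{t_0}$, gives on $\{\tau>t_0,\ U(t_0)\ge b(t_0)\}$
\begin{equation}\label{barrier}
\Prob(\tau_b<\hat\tau\mid\mathcal F_{t_0})\le Y(t_0)+C\int_{t_0}^\infty b^\alpha\,dt\le Y(t_0)+Cr_0^{-2\alpha}.
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.} Let $\varepsilon\in(0,1)$. Since $h(s)\ge s^2-s^4$,
\[
U(t_0)/b(t_0)\ge c\,\big(Z_2(t_0)-r_0^{-2}Z_4(t_0)\big).
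\]
By Lemma \ref{lem:start}, choose $t_0$ so that $c\,(Z_2(t_0)-1)\ge\varepsilon^{-1/\alpha}$ with high probability. Then choose $r_0$ so large that $Cr_0^{-2\alpha}\le\varepsilon$ in \eqref{barrier} and, by \eqref{four}, $\Prob(Z_4(t_0)>r_0^2)\le\varepsilon$ for all $n$. It follows that
\[
\Prob(\tau>t_0,\ \tau_b<\hat\tau)\le3\varepsilon+o(1).
\]

From now on, constants may depend on $t_0$ and $r_0$. Since $\psi$ is Lipschitz, \eqref{rb} shows that a jump with $|\Delta U|>\alpha b$ requires a neuron to jump by at least $cne^{\kappa t}$. By Lemma \ref{lem:before}(b), with high probability no such jump occurs up to $\tau\wedge T_n$.

Outside an event of probability $3\varepsilon+o(1)$, the inequality $\tau>T_n$ therefore implies $U\ge b$ on $[t_0,T_n]$. On this interval $Z_2\ge cr^2U\ge ce^{\sigma t}$, by \eqref{rb}. Hence, for large $n$,
\[
\int_0^{\tau\wedge T_n}Z_2\,dt\ge c\,n^{\sigma\theta'}.
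\]
As $\sigma\theta'>1$, this event has probability $o(1)$ by Lemma \ref{lem:before}(a). Thus $\limsup_n\Prob(\tau>T_n)\le3\varepsilon$, and $\varepsilon$ is arbitrary.\qed

\section{Optimality of the linear rule}\label{sec:upper}
We now consider the linear rule, at any frequency. We use a permutation analogue of the von Bahr--Esseen inequality \cite{vBE}. Let $u,y\in\mathbb C^n$, let $\bar y$ be the average of $y$, and let $\varpi$ be a uniform random permutation. Then
\begin{equation}\label{perm}
\E\Big|\sum_lu_l(y_{\varpi(l)}-\bar y)\Big|^p\le2^p\Big(\sum_l|u_l|^p\Big)\Big(\frac1n\sum_l|y_l|^p\Big),\qquad1\le p\le2.
\end{equation}
For $p=1$ this is the triangle inequality. For $p=2$ the left-hand side equals $(n-1)^{-1}\sum_l|u_l-\bar u|^2\sum_l|y_l-\bar y|^2$. The other cases follow from the bilinear Riesz--Thorin theorem \cite[Theorems 4.4.1 and 5.1.1]{BLof}: a complex bilinear map $L^p\times L^p\to L^p$, over three measure spaces, that has norm at most $2$ for $p=1$ and $p=2$ has norm at most $2$ for $1<p<2$.

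\begin{proposition}\label{prop:moment}
Let $1<p\le2$ and $\lambda'>\max\{\lambda(p),-p\omega\}$. For all sufficiently large $n$ and all $t\ge0$, we have $\E Z_p(t)\le Ce^{\lambda't}$.
\end{proposition}
\begin{proof}
We study one interval $[0,T]$, starting from a deterministic configuration. Here $C$ is independent of $T$, while $C_T$ may depend on it. By linearity, $x_k(T)=\sum_l\Pi_{kl}x_l(0)$, where the random $2\times2$ matrices $\Pi_{kl}$ depend only on the clocks. Gronwall's lemma gives the crude bound
\begin{equation}\label{crude}
\E Z_p(t)\le C_TZ_p(0),\qquad t\le T.
\end{equation}

\emph{Step 1: one excited neuron.} Suppose that one initial state is a unit vector and all others vanish. Let $\Phi$ be the eigenfunction for the exponent $p$. Since $\Phi_i$ is the $p$-th power of a norm,
\[
|\Phi_i(\xi+\zeta)-\Phi_i(\xi)-\Phi_i(\zeta)|\le C\max(|\xi|,|\zeta|)^{p-1}\min(|\xi|,|\zeta|)\le C|\xi|^{p/2}|\zeta|^{p/2}.
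\]
Thus $n|R(\Phi)|\le CG^2/n$, where $G=\sum_k|x_k|^{p/2}$. An interaction of $k$ and $l$ changes $G$ by at most $C(|x_k|^{p/2}+|x_l|^{p/2})$. Hence $\cG G^2\le CG^2$, and $\E G(t)^2\le C_T$ on $[0,T]$. The equality case of \eqref{jensen} now gives
\[
\E\sum_k|x_k(T)|^p\le Ce^{\lambda(p)T}+C_T/n.
\]
Therefore, for $n\ge n_0(T)$,
\begin{equation}\label{entries}
\frac1n\sum_{k,l}\E\|\Pi_{kl}\|^p\le Ce^{\lambda(p)T}.
\end{equation}

\emph{Step 2: vanishing regional means.} Suppose that $\bar X(0)=0$. The law of $\Pi$ is invariant under relabelling within regions. So $\E Z_p(T)$ does not change if the initial states of each region are permuted uniformly at random, independently of $\Pi$. Condition on $\Pi$, and apply \eqref{perm} to each region and each of the four matrix entries. With \eqref{entries}, this gives $\E Z_p(T)\le Ce^{\lambda(p)T}Z_p(0)$.

\emph{Step 3: iteration.} Split a general configuration into its regional means and a centred part. Step 2 and \eqref{crude} give the first bound below. The second follows from \eqref{stable}, \eqref{crude} and \eqref{error}, applied with $X(0)=\bar X(0)$:
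\begin{align*}
\E Z_p(T)&\le Ce^{\lambda(p)T}Z_p(0)+C_T|\bar X(0)|^p,\\
\E|\bar X(T)|^p&\le Ce^{-p\omega T}|\bar X(0)|^p+C_Tn^{1-p}Z_p(0).
\end{align*}
Fix $T$ so large that $Ce^{\lambda(p)T}$ and $Ce^{-p\omega T}$ are at most $\frac12e^{\lambda'T}$. Put $F=Z_p+2C_Te^{-\lambda'T}|\bar X|^p$. Since $p>1$, for large $n$ we have $\E F(T)\le e^{\lambda'T}F(0)$ from every configuration. Iterate by the Markov property, and use \eqref{crude} between multiples of $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $p\in(1,2]$ attain the maximum in \eqref{theta}, and let $0<\theta''<\theta$. Choose $\lambda'>\lambda(p)>0$ with $\theta''\lambda'<p-1$. By Proposition \ref{prop:moment} and \eqref{error},
\[
\E\sup_{t\le\theta''\log n}|D(t)|^p\le Cn^{-p/2}+Cn^{1-p+\theta''\lambda'}\longrightarrow0.
\]
So $\tau_n(\delta)\ge\theta''\log n$ with high probability. Part (i) gives the opposite bound.
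\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
By Lemmas \ref{lem:nu} and \ref{lem:lambda}, $\lambda(2)<0$. Apply Proposition \ref{prop:moment} with $p=2$ and some $\lambda'<0$. Then let $t\to\infty$ in \eqref{error}, without the summand $1$.
\end{proof}

\section{Examples}\label{sec:examples}
In both examples the lifetime refers to the original frequency $\nu=1$.

\subsection{Example 1: the parameters of the original simulations}
Let $\gamma=0.7$ and $a=0.6$, as in \cite{CGT}. Then $m_0=1$, $m_1=-0.7$ and $m_{q+2}=-0.3m_{q+1}-0.72m_q$. The recurrence gives
\[
m_{q+1}^2+0.3m_qm_{q+1}+0.72m_q^2=0.72^q.
\]
Hence $m_q^2\le0.72^q/0.6975<1$ for $q\ge2$. All weights thus have modulus at most one, so $\lambda(p)$ is non-increasing and $\theta=1/\lambda(2)$ on every strongly connected graph.

If all $B_i$ equal $d$, then $\lambda(2)=d(\rho-1)$, where $\sum_qm_q^2\rho^{-q-1}=1$. Summing the series gives
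\[
\rho^3-0.37\rho^2-1.5736\rho-0.488448=0,\qquad \rho\approx1.5702,\qquad \theta\approx1.754/d.
\]
For the directed ring, the undirected ring and the complete graph on five nodes simulated in \cite{CGT}, this gives $\theta\approx0.877$, $0.585$ and $0.351$. To leading order, a tenfold increase of $n$ extends the lifetime by about four interactions per neuron. Solving $\Sigma(\nu)=1$ numerically gives $\nu_c\approx1.23$.

\subsection{Example 2: strong relaxation}
The second moment does not always determine the lifetime. Let $N=1$, $\gamma>1$ and $a=1-1/\gamma$. Then $\det M=0$, $\varrho=\gamma-1/\gamma$, and $|m_q|=\gamma\varrho^{q-1}$ for $q\ge1$. By \eqref{Xi},
\[
\lambda(p)\big(\lambda(p)+1-\varrho^p\big)=\gamma^p,\qquad\text{whence}\qquad\varrho^p\le\lambda(p)\le\gamma^p.
\]
As $\gamma\to\infty$,
\[
\theta\sim\max_{1\le p\le2}(p-1)\gamma^{-p}=\frac1{e\gamma\log\gamma},\qquad\text{whereas}\qquad\frac1{\lambda(2)}\sim\frac1{\gamma^2}.
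\]
A variance computation would thus underestimate the lifetime by an arbitrarily large factor.

\section{Discussion}\label{sec:discussion}
The macroscopic system \eqref{macro} is the same for all frequencies and all admissible rules, and it is always stable. Whether a large finite network inherits this stability depends on the number $\Sigma(\nu)$, which does not appear in \eqref{macro} and does not involve the graph. Below the critical frequency no admissible rule inherits it, and the topology only affects the constant $\theta$. Above it, the linear rule drives the individual neurons to rest in mean square. The derivation in \cite{CGT} is therefore valid on every fixed time interval, and Theorem \ref{thm:main} gives the leading order of the longest interval to which it can be extended.

We have not treated the critical case $\nu=\nu_c$, graphs that are not strongly connected, or interaction rates that depend on the number of synapses of a neuron, as in \cite{BCG}. The correction to $\theta\log n$ also remains open. By analogy with \cite{BKM}, one may expect a term of order $\log\log n$ when the maximum in \eqref{theta} is attained at some $p<2$.

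\end{document}
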